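# ON THE ADMISSIBILITY OF GUPTA'S MAXIMUM MEANS PROCEDURE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary.

Let $X_1,\dots,X_k$ be the means of $k\ge2$ independent samples of equal size from normal populations with a common known variance, scaled so that $X\sim N(\theta,I)$ with $\theta\in\mathbb R^k$ unknown. Population $i$ is *best* if $\theta_i=\theta_{[k]}=\max_j\theta_j$. A rule $S$, possibly randomized, selects a non-empty subset of $\{1,\dots,k\}$, which should be small and should contain the best population. The standard rule is that of Gupta (1956, 1965):

$$i\in S_d(x)\quad\text{iff}\quad x_i\ge x_{[k]}-d,\qquad d>0. \tag{1.1}$$

Usually $d=d(k,P^*)$ is chosen to make the minimal probability of a correct selection equal to a given $P^*$. This paper asks whether $S_d$ can be improved at all parameter values at once.

The earlier evidence favors $S_d$. The simulations of Chernoff and Yahav (1977) and Gupta and Hsu (1978) place it close to certain Bayes rules. Miescke (1978) records the belief that it is optimal in many situations, and obtains it as a large sample limit of Bayes rules for additive and linear losses. Berger (1979) proves that it is minimax for the expected subset size under the $P^*$-condition, and Bjørnstad (1984) that it is the only member of Seal's class which can be consistent. Berger and Gupta (1980) prove admissibility among the non-randomized, monotone ("just"), translation-invariant $P^*$-rules, the risk being the largest probability of selecting a non-best population.

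In the other direction, du Preez, Swanepoel, Venter and Somerville (1985a,b) study rules with lower expected size for $k=3$. For Somerville's multiple range rule they give strong evidence of a uniform reduction in size over a range of $P^*$, but its probability of a correct selection lies between $P^*$ and that of $S_d$. As far as we know, no rule has been shown to beat $S_d$ in both respects, and its admissibility among all rules has not been decided for $k\ge3$.

We decide it, for every $k$ and $d$, under two criteria.

In Section 2 we fix an additive loss, for instance Miescke's linear loss. Then **$S_d$ is admissible if and only if $k=2$**. For $k\ge3$ it is not Bayes for any prior, so Miescke's limit theorems have no exact counterpart.

In Section 3 a competitor must do as well as $S_d$ in the probability of a correct selection and in the expected size separately. Then **$S_d$ is admissible if and only if $k\le3$**. For $k\ge4$ we construct a non-randomized rule which is strictly better in both respects whenever the means are not all equal. No monotone rule can achieve this.

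In Section 4 we show that **the gain can be arbitrarily large**. For fixed $P^*$ and large $k$, a rule which is nowhere worse than $S_d$ can have a smaller expected size by a factor which is a power of $k$. A moment inequality needed in Section 3 is proved in the appendix.

Throughout, $\varphi_i(x)$ is the indicator of $i\in S_d(x)$, and $\psi_i(x)$ is the probability that a competitor $S$ selects $i$. The difference $h_i=\psi_i-\varphi_i$ satisfies

$$h_i\le0\ \text{ where }\varphi_i=1,\qquad h_i\ge0\ \text{ where }\varphi_i=0. \tag{1.2}$$

We put $\Delta_i(\theta)=E_\theta h_i(X)$. The space $\{x:\sum x_i=0\}$ is denoted by $V$, the standard normal distribution on it by $N$, the Euclidean norm by $|\cdot|$ and the unit vectors by $e_i$.

## 2. Additive and Linear Loss Functions.

We consider losses

$$L(\theta,s)=\sum_{i\in s}\ell_i(\theta),\qquad \ell_i(\theta)=\ell(\theta_{[k]}-\theta_i), \tag{2.1}$$

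where $\ell:[0,\infty)\to\mathbb R$ is non-decreasing and

$$\ell(0+)<0,\qquad \ell(t_0)>0\ \text{ for some }t_0,\qquad \log\ell(t)=o(t)\ \text{ as }t\to\infty. \tag{2.2}$$

This covers the linear loss $\ell(t)=t-\varepsilon$ and the bounded losses in Theorem 7 of Miescke (1978). It also covers the loss which counts the errors made in selecting all populations within $\varepsilon$ of the best.

**Theorem 1.** *Let $d>0$ and let $L$ satisfy (2.1) and (2.2).*

(i) *For $k=2$, $S_d$ is the a.e. unique Bayes rule for a three-point prior, and hence admissible.*

(ii) *For $k\ge3$, some non-randomized translation-invariant rule has strictly smaller risk than $S_d$ at every $\theta$. In particular $S_d$ is not Bayes for any prior.*

For (ii) we first find a change of $S_d$ which helps for all large $|\theta|$, and then correct it on a bounded set of parameters by a separation argument. The use of analyticity to exclude Bayes representations is classical; see Brown (1986).

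Let $k\ge3$. By translation invariance we may take $x,\theta\in V$. Put $\delta=d/(6k)$, and let $P_i$ be the finite set of projections onto $V$ of the points

$$(d-\delta)\sum_{j\in B}e_j\quad(B\neq\emptyset,\ i\notin B),\qquad (d/2+\delta)(e_j-e_l)\quad(i,j,l\text{ distinct}).$$

Each $p\in P_i$ satisfies $0<p_{[k]}-p_i<d$. Let $H_i(\theta)=\max_{p\in P_i}\theta\cdot p$ and $H=\max_iH_i$. With $\|\theta\|_1=\sum|\theta_i|$ we have

$$H(\theta)=\max\{(d-\delta)\|\theta\|_1/2,\ (d/2+\delta)(\theta_{[k]}-\min_j\theta_j)\}. \tag{2.3}$$

**Lemma 1.** *There is a $c>0$ such that for all $i$ and $\theta\in V$*

$$\max\{\theta_{[k]}-\theta_i,\ H(\theta)-H_i(\theta)\}\ge c|\theta|.$$

Proof: By homogeneity and compactness it suffices to show that $H_i(\theta)<H(\theta)$ if $\theta\ne0$ and $i$ is best. Then $\theta_i\ge\|\theta\|_1/(2k)$. The points of the first kind give $\theta\cdot p\le(d-\delta)(\|\theta\|_1/2-\theta_i)$. Those of the second kind give $\theta\cdot p\le(d/2+\delta)(1-\frac1{2k})\|\theta\|_1$. Both bounds are less than $(d-\delta)\|\theta\|_1/2$. ∎

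Let $q_{ij}=(d/2)(e_j-e_i)$. Near this point, $\varphi_i(x)=1$ iff $x_j-x_i\le d$. Let $O_i\subset V$ be a union of open balls of a common radius about the points $q_{ij}$, $j\ne i$. We take the radius so small that $\bar O_i\cap P_i=\emptyset$, that $x_i<x_{[k]}$ on $O_i$, and that for some $c'>0$

$$\theta\cdot x\le H(\theta)-c'|\theta|,\qquad x\in O_i,\ \theta\in V. \tag{2.4}$$

The last requirement can be met because of (2.3).

Let $\mathcal H$ be the convex cone of bounded measurable $h=(h_1,\dots,h_k)$ which satisfy (1.2) and have $h_i=0$ outside $O_i$. To allow for jumps of $\ell$, let $\Omega$ be the closure of $\{(\theta,\ell_1(\theta),\dots,\ell_k(\theta))\}$ in $V\times\mathbb R^k$. For $(\theta,\lambda)\in\Omega$ define

$$Jh(\theta,\lambda)=e^{-H(\theta)}\sum_i\lambda_i\int e^{\theta\cdot x}h_i(x)\,dN(x).$$

By (2.2) and (2.4), $Jh$ belongs to the space $C_0(\Omega)$ of continuous functions vanishing at infinity.

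**Lemma 2.** *For every $f\in C_0(\Omega)$ and $\varepsilon>0$ there is an $h\in\mathcal H$ with $Jh\le f+\varepsilon$.*

Proof: We show that the convex cone $\{Jh+g:h\in\mathcal H,\ 0\le g\in C_0(\Omega)\}$ is dense. Otherwise the theorems of Hahn–Banach and Riesz give a finite measure $\pi\ge0$, $\pi\ne0$, with $\int Jh\,d\pi\ge0$ for all $h\in\mathcal H$. By averaging we may assume that $\pi$ is invariant under permutations of the populations. Put $d\nu=e^{-H}d\pi$ and

$$F_i(x)=\int\lambda_ie^{\theta\cdot x}\,d\nu .$$

On $O_i$ this integral converges absolutely and is continuous. Since $\sum_i\int F_ih_i\,dN\ge0$ on $\mathcal H$, the function $F_i$ has the signs (1.2) on $O_i$. It therefore vanishes on the hyperplane $x_j-x_i=d$ near $q_{ij}$.

We claim that $\nu$ has compact support. Adding the equations $F_i(q_{ij}+y)=0$ and $F_j(q_{ji}+y)=0$ gives

$$\int w\,e^{\theta\cdot y}\,d\nu=0,\qquad w=\lambda_ie^{d(\theta_j-\theta_i)/2}+\lambda_je^{d(\theta_i-\theta_j)/2},$$

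for all small $y\in V$ with $y_i=y_j$. By uniqueness of Laplace transforms, $\int_Ew\,d\nu=0$ for each Borel set $E$ determined by $\theta_i+\theta_j$ and the $\theta_m$, $m\ne i,j$. One such set is

$$E_{ij}=\{\max_{m\ne i,j}\theta_m-(\theta_i+\theta_j)/2\ge t_1\},\qquad t_1>t_0.$$

For large $t_1$ we have $w>0$ on $E_{ij}$. Indeed, suppose $\theta_i\le\theta_j$, so that $\lambda_i\ge\ell(t_0)$. If $\theta_{[k]}-\theta_j>t_0$, then also $\lambda_j>0$. If not, then $(\theta_j-\theta_i)/2\ge t_1-t_0$, and $w\ge\ell(t_0)e^{d(t_1-t_0)}+\ell(0)>0$. Thus $\nu(E_{ij})=0$. Since $k\ge3$, every $\theta$ with range at least $2t_1$ lies in some $E_{ij}$, and the claim follows.

Consequently $F_i$ is analytic on $V$ and vanishes on the whole of each hyperplane $x_j-x_i=d$. Take $x\in V$ with $x_1-x_2=x_2-x_3=d$. By the symmetry of $\nu$,

$$0=F_3(x)-F_2(x)=\tfrac12\int(\lambda_3-\lambda_2)\big(1-e^{-d(\theta_2-\theta_3)}\big)e^{\theta\cdot x}\,d\nu .$$

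The integrand is non-negative because $\ell$ is non-decreasing. So, $\nu$-a.e., each pair $i,j$ has $\lambda_i=\lambda_j$ or $\theta_i=\theta_j$. A best population $j$ has $\lambda_j\le\ell(0+)<0$, and hence all $\lambda_i$ are negative $\nu$-a.e. This contradicts $F_2(x)=0$. ∎

Proof of Theorem 1: (i) Take a symmetric prior on the points $0$ and $\pm(t/2,-t/2)$. With $y=x_j-x_i$, the posterior expectation of $\ell_i$ is a positive multiple of

$$\alpha\,\ell(0)+\ell(t)e^{ty/2}+\ell(0)e^{-ty/2},$$

where any $\alpha>0$ can be obtained by the choice of weights. Choose $t$ with $\ell(t)e^{td}>-\ell(0)$. The expression is then strictly increasing in $y$, and for a suitable $\alpha$ it vanishes at $y=d$.

(ii) Let $a\le1$ be so small that, for each $i$, the balls of radius $a$ about the points of $P_i$ are disjoint, avoid $O_i$, and lie in $\{0<x_{[k]}-x_i<d\}$. Deleting $i$ from $S_d$ on these balls, for all $i$, lowers the risk by $\omega_ae^{H(\theta)-|\theta|^2/2}G_a(\theta)$, where

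$$G_a(\theta)=\sum_i\ell_i(\theta)\sum_{p\in P_i}e^{\theta\cdot p-H(\theta)-|p|^2/2}\beta_a(\theta-p).$$

Here $\omega_a$ is $(2\pi)^{-(k-1)/2}$ times the volume of a ball, and $\beta_a(\zeta)$ is the average of $e^{\zeta\cdot z-|z|^2/2}$ over $|z|\le a$. Uniformly in $a$, the function $\beta_a$ is locally bounded and at least $e^{-1/2}$, and $\beta_a(\theta-p)/\beta_a(\theta)$ lies between $e^{-|p|}$ and $e^{|p|}$.

Let $c|\theta|>t_0$. By Lemma 1, a term with $\theta\cdot p=H(\theta)$ has $\ell_i(\theta)\ge\ell(t_0)$, while every negative term has $\theta\cdot p-H(\theta)\le-c|\theta|$. Hence there are positive $\tau,t_2,C$, not depending on $a$, such that $G_a\ge2\tau$ for $|\theta|>t_2$ and $G_a\ge-C$ everywhere. Lemma 2 gives an $h\in\mathcal H$ with $Jh\le\tau$ everywhere and $Jh\le-C-\tau$ for $|\theta|\le t_2$. Thus $Jh-G_a\le-\tau$.

Now fix $a$ so small that $\omega_a|h_i|\le1$ for all $i$. Since $N$ has no atoms, $\omega_ah$ is the weak* limit of a sequence in $\mathcal H$ with values in $\{-1,0,1\}$. The images under $J$ converge uniformly: they converge pointwise, are equicontinuous on compact sets, and are uniformly small at infinity by (2.4). Choose a member $h'$ with $Jh'\le\omega_a(Jh+\tau/2)$.

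Add $h_i'$ to $\varphi_i$ and make the deletions above. The resulting rule is non-randomized and always selects the largest observation. Its risk at $\theta$ is below that of $S_d$ by at least $\frac12\tau\omega_ae^{H(\theta)-|\theta|^2/2}$. Both risks are bounded by (2.2), so the Bayes risk is strictly smaller for every prior. ∎

## 3. Correct Selection and Expected Subset Size.

The rule of Theorem 1 depends on the loss, and it may trade one kind of error for another. We now forbid such trades.

**Definition 1.** A rule $S$ is *as good as* $S_d$ if for all $\theta$

$$\Delta_i(\theta)\ge0\ \text{ for every best }i,\qquad E_\theta|S|-E_\theta|S_d|=\sum_i\Delta_i(\theta)\le0. \tag{3.1}$$

It is *strictly better* if, in addition, all these inequalities are strict whenever the $\theta_i$ are not all equal.

**Theorem 2.** *Let $k\le3$ and $d>0$. If $S$ is as good as $S_d$, then $S=S_d$ a.e. This holds even if $S$ may be empty.*

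Proof: We use slippage configurations, as Studden (1967) does, and send them to infinity in the manner of Stein (1956).

Let $W$ be the projection of $X$ onto $V$. For $\theta\in V$ the function $\bar h_i(w)=E_\theta(h_i(X)\mid W=w)$ does not depend on $\theta$. It satisfies (1.2), and it suffices to show that it vanishes a.e.

At the projection of $te_j$, $t>0$, (3.1) gives $\sum_{i\ne j}\Delta_i-e^{td}\Delta_j\le0$. We sum over $j$ and cancel a positive factor to get

$$\sum_i\int\bar h_i(w)\Big[\sum_{j\ne i}e^{tz_j}-e^{tz_i}\Big]dN(w)\le0, \tag{3.2}$$

where in the $i$-th term $z$ is the projection of $w+de_i$ onto $V$. Note that $\varphi_i(w)=1$ iff $z_i=z_{[k]}$. For $k=2$ the integrand equals $|\bar h_i|\,|e^{tz_1}-e^{tz_2}|$, and we are done.

For $k=3$ let $z'\ge z''$ be the coordinates other than $z_i$. If $z_i<z'$, then $z'>0$ and the integrand is at least $|\bar h_i|(e^{tz'}-e^{tz_i})$. If $z_i>z'$, then $z_i>0>z''$ and it is at least $|\bar h_i|(e^{tz_i}-e^{tz'}-1)$. So the integrands are a.e. bounded below by $-1$, and as $t\to\infty$ they tend to $+\infty$ a.e. on $\{\bar h_i\ne0\}$. By Fatou's lemma and (3.2) these sets are null. ∎

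Call $S$ *monotone* if each $\psi_i$ is non-decreasing in $x_i$ and non-increasing in the other coordinates. The following is a counterpart of the result of Berger and Gupta (1980).

**Corollary 1.** *For any $k$, a monotone rule which is as good as $S_d$ equals $S_d$ a.e.*

Proof: Let $\psi_{ij}(x_i,x_j)\ge\psi_i(x)$ be the limit of $\psi_i$ as the other coordinates tend to $-\infty$. Letting the other means tend to $-\infty$ shows that $(\psi_{ij},\psi_{ji})$ satisfies (3.1) for two populations. By Theorem 2, $\psi_{ij}=0$ a.e. on $\{x_i<x_j-d\}$. Hence $\psi_i\le\varphi_i$ a.e., and $\Delta_i(0)\ge0$ forces equality. ∎

Following Miescke (1978), call $S$ *ordered* if $i\in S(x)$ and $x_j>x_i$ imply $j\in S(x)$. Our main result is:

**Theorem 3.** *For every $k\ge4$ and $d>0$ there is a rule which is strictly better than $S_d$. It can be chosen non-randomized, ordered, and invariant under translations and permutations.*

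We shall change $S_d$ at its corners, where a population trails two others by almost exactly $d$. Moving some probability across such a corner helps if the move is small in relation to the reciprocal spread of the three means. The remaining populations allow the data to determine the size of the move, and this is where $k\ge4$ enters.

From now on $c$ and $C$ denote positive absolute constants, which may change from line to line. In particular they do not depend on $k$, $d$ or $\theta$. When population $i$ is under consideration we write

$$u_j=x_i+d-x_j,\qquad j\ne i,$$

so that $i\in S_d$ iff all $u_j\ge0$.

Let $F\ni i$ be a set of $n$ populations. Let $\bar x_F$ and $\bar\theta_F$ denote averages over $F$, and put $\xi=(\theta_j-\bar\theta_F)_{j\in F}$. The vector $u=(u_j)_{j\in F\setminus i}$ is independent of $\bar X_F$ and the $X_m$, $m\notin F$. Its density is

$$p_n(u)\,e^{-|\xi|^2/2-d\xi_i-\langle\xi,u\rangle},\qquad\langle\xi,u\rangle=\sum_{j\in F\setminus i}\xi_ju_j, \tag{3.3}$$

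where, with $Q(u)=|u|^2-(\sum u_j)^2/n\in[0,|u|^2]$,

$$p_n(u)=c_n\exp\Big\{-\frac{n-1}{2n}d^2+\frac dn\sum u_j-\frac12Q(u)\Big\}. \tag{3.4}$$

**Lemma 3.** *Let $B^+$ and $B^-$ be subsets of $\{|u|\le w\}$ which are invariant under permutations of the coordinates and have the same $p_n$-mass $\mu>0$. Let $E^\pm$ denote expectation under $p_n$ conditioned on $B^\pm$, and let $b=E^+u_j-E^-u_j$. Then*

$$P_\theta(u\in B^+)-P_\theta(u\in B^-)=\mu\,e^{-|\xi|^2/2-d\xi_i}\,Y_i,$$

*where $Y_i=E^+e^{-\langle\xi,u\rangle}-E^-e^{-\langle\xi,u\rangle}$ satisfies $|Y_i-b\xi_i|\le w^2|\xi|^2e^{w|\xi|}$.*

Proof: Use (3.3), the identity $-\sum_{j\ne i}\xi_j=\xi_i$, and $0\le e^y-1-y\le y^2e^{|y|}$. ∎

Put $\xi_*=\min_j\xi_j$, $\xi^*=\max_j\xi_j$ and $\chi(\xi)=|\xi|\min(1,d|\xi|)$. From $\sum(\xi^*-\xi_j)(\xi_j-\xi_*)\ge0$ we get $|\xi|^2\le n\xi^*|\xi_*|$. Each of $\xi^*$ and $|\xi_*|$ is at most $n-1$ times the other, so

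$$\min(\xi^*,|\xi_*|)\ge|\xi|/\sqrt{n(n-1)}. \tag{3.5}$$

**Lemma 4.** *Let $n\in\{3,4\}$ and $|\varepsilon_i|\le\chi(\xi)/256$ for all $i\in F$. Then $\xi_i+\varepsilon_i\ge\chi(\xi)/8$ if $\xi_i=\xi^*$, and*

$$\sum_{i\in F}e^{-d\xi_i}(\xi_i+\varepsilon_i)\le-e^{-d\xi_*}\chi(\xi)/64.$$

Proof: The first statement follows from (3.5). For the second, $\sum\xi_ie^{-d\xi_i}=\sum\xi_i(e^{-d\xi_i}-1)$ is a sum of non-positive terms. The term belonging to $\xi_*$ is

$$-e^{-d\xi_*}|\xi_*|(1-e^{-d|\xi_*|})\le-e^{-d\xi_*}\chi(\xi)/32,$$

since $|\xi_*|\ge|\xi|/4$ and $1-e^{-y}\ge\frac12\min(1,y)$ for $y\ge0$. The $\varepsilon_i$ contribute at most $e^{-d\xi_*}\chi(\xi)/64$. ∎

The next lemma is a standard rearrangement argument; compare Eaton (1967).

**Lemma 5.** *Let $S$ be non-randomized and permutation-invariant. Let $S'$ select the populations with the $|S(x)|$ largest observations, and let $S'=S_d$ on the null set of ties. Then each best population is selected by $S'$ with at least the same probability as by $S$.*

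Proof: By invariance, the expected number of best populations in $S$ is $\int\sum_{i\in S(x)}v_i(x)\,dx$. Here $v_i(x)$ is the average, over all permutations $\theta'$ of $\theta$, of $1\{\theta_i'=\theta_{[k]}\}$ times the $N(\theta',I)$ density at $x$. Pairing each $\theta'$ with its transposition in $i,j$ shows that $x_i>x_j$ implies $v_i(x)\ge v_j(x)$. So $S'$ does not lower this expected number. Under either rule all best populations have the same selection probability. ∎

We turn to the construction. For a large absolute constant $A$ let

$$M=A\big(d+d^{-1}+\sqrt{\log k}\big),\qquad\eta=(AM)^{-1}.$$

For $0<\rho\le\eta$ define the plane sets

$$B^-(\rho)=[0,\rho]^2,\qquad B^+(\rho)=\big([-\kappa\rho,0)\times[4\rho,5\rho]\big)\cup\big([4\rho,5\rho]\times[-\kappa\rho,0)\big),$$

where $\kappa=\kappa(\rho)\in(0,1)$ gives the two sets the same $p_3$-mass $\mu(\rho)$. Such a $\kappa$ exists: for $\kappa=1$ the area of $B^+$ is twice that of $B^-$, while $p_3$ varies on $B^+\cup B^-$ by a factor of at most $\exp(5d\rho/3+13\rho^2)<2$. Put $B^\pm(0)=\emptyset$.

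The coordinate sum lies in $[0,2\rho]$ on $B^-$ and in $[3\rho,5\rho]$ on $B^+$. So Lemma 3 applies with

$$w=6\rho,\qquad\rho/2\le b(\rho)\le5\rho/2,\qquad c\le\mu(\rho)\rho^{-2}e^{d^2/3}\le C. \tag{3.6}$$

**Definition 2.** For a set $T$ of three populations let

$$s_T=\bar x_T+d/3-\max_{m\notin T}x_m,$$

and put $r_T=\min(s_T,1/s_T)$ if $s_T>0$ and $r_T=0$ otherwise. The rule $S^\circ$ agrees with $S_d$, except that for each $i$ and each $T=\{i,j,l\}$ it

- deletes $i$ if $(u_j,u_l)\in B^-(\eta r_T)$,
- adds $i$ if $(u_j,u_l)\in B^+(\eta r_T)$.

On either event, every $m\notin T$ has

$$u_m\ge s_T+(u_j+u_l)/3\ge s_T>5\eta r_T.$$

Hence $u_j$ and $u_l$ are the two smallest of the $u$'s, and all others are positive. So for fixed $i$ the events are disjoint, with $i\in S_d$ on the first kind and $i\notin S_d$ on the second. Since $\eta<d$, the largest observation is never deleted.

Proof of Theorem 3: The rule $S^\circ$ is non-randomized and invariant. By Lemma 5 it suffices to show that it is strictly better than $S_d$.

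Fix $\theta$. For a triple $T$ let $\xi$ be its vector of centered means. We condition on $r_T$ and apply Lemma 3 with $\rho=\eta r_T$. This gives $\Delta_i=\sum_{T\ni i}D_{T,i}$, where

$$D_{T,i}=K_Te^{-d\xi_i}(\xi_i+\varepsilon_i),\qquad K_T=e^{-|\xi|^2/2}E[\mu(\rho)b(\rho)], \tag{3.7}$$

and by (3.6)

$$c\le\frac{K_T}{\eta^3e^{-d^2/3-|\xi|^2/2}\,Er_T^3}\le C,\qquad|\varepsilon_i|\le C\eta|\xi|^2\,\frac{E[r_T^4e^{6\eta|\xi|r_T}]}{Er_T^3}. \tag{3.8}$$

Put

$$\Gamma_T=K_Te^{-d\xi_*}\chi(\xi),\qquad g_T=\bar\theta_T-\max_{m\notin T}\theta_m.$$

Call $T$ *regular* if $|\xi|\le M$ or $|g_T|\ge|\xi|/100$.

*Regular triples.* If $|\xi|\le M$, then $r_T\le1$ and $M\ge1/d$ give

$$|\varepsilon_i|\le C|\xi|^2/(AM)\le C\chi(\xi)/A.$$

If $|\xi|>M$ and $|g_T|\ge|\xi|/100$, then Lemma 6 of the appendix applies when $A$ is large. It gives

$$|\varepsilon_i|\le C\eta|\xi|^2/|g_T|\le C\eta|\xi|=C\eta\chi(\xi).$$

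So for large $A$ Lemma 4 applies to every regular $T$, and

$$\sum_{i\in T}D_{T,i}\le-\Gamma_T/64,\qquad D_{T,i}\ge K_Te^{-d\xi_i}\chi(\xi)/8\ \text{ for best }i\in T. \tag{3.9}$$

*Irregular triples.* We show that each of these is outweighed by a neighboring regular triple. Let $T=\{1,2,3\}$ be irregular, with $\theta_1\ge\theta_2\ge\theta_3$, and translate so that $\bar\theta_T=0$. Let $m$ have the largest mean outside $T$. By (3.5),

$$\theta_1\ge|\xi|/\sqrt6,\qquad\theta_3\le-|\xi|/\sqrt6,\qquad|\theta_m|<|\xi|/100.$$

Put $T'=\{1,2,m\}$, with centered means $\xi'$. Every best population in $T$ belongs to $T'$. We have $(\theta_1-\theta_m)^2/2\le|\xi'|^2\le\theta_1^2+\theta_2^2+\theta_m^2$. Also $\bar\theta_{T'}=(\theta_m-\theta_3)/3$, and the largest mean outside $T'$ lies between $\theta_3$ and $\theta_m$. Therefore

$$|\xi|^2/16\le|\xi'|^2\le\tfrac67|\xi|^2,\qquad|\xi|/10\le g_{T'}\le2|\xi|.$$

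Thus $T'$ is regular, and $\chi(\xi')\ge1$ because $|\xi|>M$. Lemma 6 and (3.8) give

$$K_{T'}\ge c\,\eta^3e^{-d^2/3}|\xi|^{-3}e^{-3|\xi|^2/7}.$$

Both $\Gamma_{T'}$ and, for best $i\in T'$, the term $D_{T',i}$ are at least $K_{T'}e^{-d|\xi|}/8$.

On the other hand, by (3.7), (3.8) and $r_T\le1$, the numbers $\Gamma_T$ and $\sum_{i\in T}|D_{T,i}|$ are at most

$$C\eta^3e^{-d^2/3}|\xi|^2e^{(d+1)|\xi|-|\xi|^2/2}.$$

For large $A$ the ratio of this bound to $K_{T'}e^{-d|\xi|}/8$ is at most

$$C|\xi|^5e^{(2d+1)|\xi|-|\xi|^2/14}\le e^{-M^2/20}\le\frac1{3000k}.$$

*Summation.* A triple $T'$ arises from at most $3k$ triples $T$, since the two differ in one element. Together with (3.9) this yields

$$\sum_i\Delta_i\le-\frac1{100}\sum_{\text{all }T}\Gamma_T, \tag{3.10}$$

and, for every best $i$,

$$\Delta_i\ge\frac12\sum_{\text{regular }T\ni i}D_{T,i}\ge0. \tag{3.11}$$

Suppose the means are not all equal. Then each best $i$ lies in a triple with $\xi\ne0$. Passing to $T'$ if necessary, it lies in a regular triple with $\xi\ne0$. Since all $K_T$ are positive, the sums in (3.10) and (3.11) are positive. ∎

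**Remark 1.** The rule of Theorem 3 satisfies the same $P^*$-condition as $S_d$, so for $k\ge4$ the rule $S_d$ is also inadmissible in Gupta's original formulation. The same rule dominates $S_d$ for the loss $\sum_{i\in s}(c_2-c_11\{\theta_i=\theta_{[k]}\})$ of Bratcher and Bhalla (1974), for all $c_1,c_2>0$ at once. By Corollary 1 no monotone rule is as good as this rule. Thus for $k\ge4$ the monotone rules do not form an essentially complete class for the two criteria in (3.1).

## 4. The Size of the Improvement.

The changes made by $S^\circ$ are small. However, the surplus in (3.10) can pay for a further change which is large at some parameter values.

**Theorem 4.** *There are absolute constants $\gamma\in(0,1)$ and $d_0$ with the following property. Let $d\ge d_0$ and $4\le k\le e^{d^2}$, and put $k_0=\min(k,\lfloor e^{\gamma d^2}\rfloor)$. Then there are a rule $S$ with all the properties in Theorem 3 and a point $\theta$ such that*

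$$E_\theta|S|\le3+e^{-\gamma d^2},\qquad E_\theta|S_d|\ge k_0-e^{-\gamma d^2}.$$

Proof: Let $R=\sigma d$ and $\Lambda=5000R$. The absolute constant $\sigma$ will be chosen small, and then $d_0$ large, so that in particular $R\ge1>\eta$. The constants $c,C$ do not depend on $\sigma$. Since $\log k\le d^2$, we have $\eta\ge c/d$.

*The rule.* Let $\tilde B^-=[R,3R]^3$. Let $\tilde B^+$ be the union of the three sets obtained from $[\Lambda,\Lambda+2R]\times[-2\kappa R,0)^2$ by permuting coordinates. For $\kappa\le1$ both sets lie in $\{|u|\le2\Lambda\}$. For small $\sigma$,

$$d(\Lambda-4R)/4-2\Lambda^2>9dR/4,$$

so by (3.4) the density $p_4$ is larger everywhere on $\tilde B^+$ than anywhere on $\tilde B^-$. Hence some $\kappa\in(0,1)$ gives the two sets the same mass $\mu$, and

$$\mu\le\exp(-3d^2/8+CRd). \tag{4.1}$$

For a set $F$ of four populations let $G_F$ be the event that $\bar x_F-x_m\ge d/2$ for all $m\notin F$. It is the sure event if $k=4$. We modify $S^\circ$ on $G_F$ by deleting $i\in F$ if $(u_j)_{j\in F\setminus i}\in\tilde B^-$, and adding $i$ if this vector lies in $\tilde B^+$.

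On these events $u_m\ge3d/4>\Lambda+2R$ for $m\notin F$. So for fixed $i$ they are disjoint. They are also disjoint from the events of Definition 2 for $i$, because now either all $u_j>\eta$ or two of the $u_j$ are negative. The largest observation is still always selected. By Lemma 3, the set $F$ adds to $\Delta_i$ the amount

$$D_{F,i}=P(G_F)\,\mu\,e^{-|\xi|^2/2-d\xi_i}\,Y_i .$$

Label $F=\{1,2,3,4\}$ so that $\xi_1\ge\dots\ge\xi_4$. By (3.5), $\xi_1\ge|\xi|/4$ and $\xi_4\le-|\xi|/4$. We shall use

$$|\langle\xi,u\rangle|\le6R|\xi|\ \text{ on }\tilde B^-,\qquad|\langle\xi,u\rangle-\Lambda\xi_j|\le6R|\xi|\ \text{ on }\tilde B^+\cap\{u_j\ge\Lambda\}. \tag{4.2}$$

*Correct selection.* If $i\in F$ is best, then Jensen's inequality and (4.2) give

$$E^+e^{-\langle\xi,u\rangle}\ge e^{(\Lambda-4R)\xi_i/3}\ge e^{6R|\xi|}\ge E^-e^{-\langle\xi,u\rangle}.$$

So $D_{F,i}\ge0$.

*Expected size.* Let $D_F=\sum_{i\in F}D_{F,i}$, and let $c_0\le1$ be a small absolute constant. There are three cases.

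Case 1: $R|\xi|\le c_0$. In Lemma 3 we have $b\ge R$ and $w=2\Lambda$. Hence $Y_i=b(\xi_i+\varepsilon_i)$ with

$$|\varepsilon_i|\le CR|\xi|^2\le C|\xi|\min(c_0,\sigma d|\xi|).$$

For small $c_0$ and $\sigma$, Lemma 4 gives $D_F\le0$. We now fix $c_0$.

Case 2: $R|\xi|>c_0$ and $\xi_3\ge|\xi|/320$. For $i=4$, (4.2) shows that $\langle\xi,u\rangle\ge7R|\xi|$ on $\tilde B^+$. Therefore

$$e^{-d\xi_4}Y_4\le-(1-e^{-c_0})\,e^{(d/4-6R)|\xi|}.$$

For $i\le3$ we have $\xi_i>0$, so $e^{-d\xi_i}Y_i\le e^{2\Lambda|\xi|}$. Since $d=R/\sigma$ and $R|\xi|>c_0$, it follows that $D_F\le0$ for small $\sigma$.

Case 3: $R|\xi|>c_0$ and $\xi_3<|\xi|/320$. Here we use only the bound

$$D_F\le P(G_F)\exp\{-|\xi|^2/2-d\xi_4-3d^2/8+CR(d+|\xi|)\}, \tag{4.3}$$

which follows from (4.1). We charge it to a term of (3.10).

Let $T=F\setminus\{l\}$, where $l=3$ or $l=4$, and let $\zeta$ be the centered means of $T$. Then $|\xi|^2=|\zeta|^2+\frac43\xi_l^2$. Also $|\zeta|\ge(\xi_1-\xi_3)/\sqrt2\ge|\xi|/8$, so that $\chi(\zeta)\ge c/d$. The variable $Z=\bar X_T-X_l$ is $N(-\frac43\xi_l,\frac43)$ and is independent of $G_F$. For $y\in\{0,2d\}$ let

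$$\mathcal E=G_F\cap\{y\le Z\le y+1\},\qquad\Gamma_T(\mathcal E)=\Gamma_T\,E[r_T^3;\mathcal E]/Er_T^3 .$$

On $\mathcal E$ we have $d/3\le s_T\le3d$, and hence $r_T\ge1/(3d)$. From (3.8) and the density of $Z$,

$$\Gamma_T(\mathcal E)\ge P(G_F)\exp\{-|\xi|^2/2-d\zeta_*-y\xi_l-3y^2/8-d^2/3-C(d+|\xi|)\}. \tag{4.4}$$

If $|\xi|\le20d$, take $l=3$ and $y=0$. Then $\zeta_*=\xi_4+\xi_3/3$ and $\xi_3\le d/16$. For small $\sigma$ the exponent in (4.4) exceeds that in (4.3) by at least

$$d^2/24-d\xi_3/3-C\sigma d^2\ge d^2/96.$$

On $\mathcal E$ the largest observation outside $T$ is $X_l$. So for a given $T$ the events $\mathcal E$ belonging to different $F$ are disjoint, and their values $\Gamma_T(\mathcal E)$ add up to at most $\Gamma_T$. These sets $F$ therefore contribute at most $e^{-d^2/96}\sum_T\Gamma_T$ in all.

If $|\xi|>20d$, take $l=4$ and $y=2d$. Since $\zeta_*\le0$, for small $\sigma$ the difference of the exponents is at least

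$$d|\xi|/4-3d^2/2-C\sigma d|\xi|\ge d|\xi|/10\ge2d^2.$$

Each $T$ lies in fewer than $k\le e^{d^2}$ sets $F$. So these sets contribute at most $e^{-d^2}\sum_T\Gamma_T$.

For large $d_0$ we have $e^{-d^2/96}+e^{-d^2}<1/100$. By (3.10) and (3.11) the modified rule is strictly better than $S_d$.

*The point $\theta$.* Let $\gamma=\sigma^2/32$ and

$$\theta_1=\theta_2=\theta_3=d-2R,\qquad\theta_4=\dots=\theta_{k_0}=0.$$

Let any remaining means tend to $-\infty$. Neither rule selects a population which trails by more than $d+2R$, so the remaining populations have no effect in the limit.

With probability at least $1-2k_0e^{-R^2/8}$ we have $|X_i-\theta_i|\le R/2$ for all $i\le k_0$. Then $S_d$ selects all of $1,\dots,k_0$. Moreover, for $4\le i\le k_0$ the event $G_{\{1,2,3,i\}}$ occurs and $(u_1,u_2,u_3)\in\tilde B^-$, so the modified rule deletes $i$. The exceptional event changes either bound on the expected size by at most $2k_0^2e^{-R^2/8}\le2e^{-2\gamma d^2}$, which is less than $e^{-\gamma d^2}$ for large $d_0$. Both inequalities of the theorem therefore hold once the remaining means are low enough.

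Finally, Lemma 5 makes the rule ordered without changing its expected size. ∎

**Corollary 2.** (i) *Fix $P^*\in(0,1)$. For all large $k$ there is a rule $S$, strictly better than Gupta's $P^*$-rule, with*

$$\sup_\theta\ E_\theta|S_d|\,/\,E_\theta|S|\ \ge\ k^{\gamma}.$$

(ii) *Fix $k\ge4$. As $P^*\to1$ there are strictly better rules for which this supremum is at least $k/3-o(1)$.*

Proof: The constant $d(k,P^*)$ is the $P^*$-quantile of $\max_{j>1}X_j-X_1$ under $\theta=0$. So $d^2/(2\log k)\to1$ in (i) and $d\to\infty$ in (ii). Now apply Theorem 4. ∎

**Remark 2.** The constants have not been optimized, and Theorem 4 says nothing about the gain for moderate $k$ and $P^*$. We do not claim that the improved rules are themselves admissible.

## Appendix: A Moment Inequality for the Lead of Three Populations.

Fix a triple $T$ and $k\ge4$. Write $s$ and $r$ for the variables $s_T$ and $r_T$ of Definition 2, and put $g=\bar\theta_T-\max_{m\notin T}\theta_m$. The lemma says that $r$ is effectively of order $1/|g|$, whatever the sign of $g$.

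**Lemma 6.** *There are absolute constants $A_0$ and $C$ such that $|g|\ge A_0(1+d+\sqrt{\log k})$ implies*

$$E\big[r^4e^{|g|r/400}\big]\le C|g|^{-1}Er^3. \tag{A.1}$$

*If moreover $g>0$, then $Er^3\ge(16g^3)^{-1}$.*

Proof: We have $s=d/3+\min_{m\notin T}(\bar X_T-X_m)$. The variables $\bar X_T-X_m$ are normal with variance $4/3$, and the smallest of their means is $g$. For large $A_0$ we have $d/3\le|g|/4$, and so

$$P(|s-g|\ge|g|/2)\le ke^{-3g^2/128}\le e^{-g^2/50}\le\tfrac12. \tag{A.2}$$

Let $g>0$. Outside the event in (A.2), $1/(2g)\le r\le2/g$. This gives the lower bound for $Er^3$. Since $r\le1$, it also gives

$$E[r^4e^{gr}]\le e^2(2/g)^4+e^{g-g^2/50}\le Cg^{-4},$$

and (A.1) follows.

Let $g<0$ and put $\bar F(t)=P(s>t)$. The set $\{(x,t):s(x)>t\}$ is convex, and marginals of log-concave functions are log-concave (Prékopa (1973)). Hence $\bar F$ is log-concave. It is positive, and it is smooth because $s$ has the independent normal summand $\bar X_T$. By (A.2), $\bar F(2g)\ge1/2$ and $\bar F(0)\le e^{-g^2/50}$. Consequently, for $t\ge0$,

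$$-\frac{\bar F'(t)}{\bar F(t)}\ge\frac{g^2/50-\log2}{2|g|}\ge\frac{|g|}{200}=:\lambda. \tag{A.3}$$

Let $Y=\max(s,0)$ and $I=E[Y^4e^{\lambda Y/2}]$, which is finite. By (A.3),

$$I=\int_0^\infty\Big(4t^3+\frac\lambda2t^4\Big)e^{\lambda t/2}\bar F(t)\,dt\le\frac4\lambda E[Y^3e^{\lambda Y/2}]+\frac I2.$$

Splitting the last expectation at $Y=16/\lambda$ gives

$$I\le\frac8\lambda E[Y^3e^{\lambda Y/2}]\le\frac{8e^8}\lambda E[Y^3;\,Y\le16/\lambda]+\frac I2.$$

For large $A_0$ we have $16/\lambda\le1$, and $r=Y$ on $\{Y\le1\}$. Thus $I\le16e^8\lambda^{-1}Er^3$. Since $r\le Y$ everywhere, (A.1) follows. ∎
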